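# Conditional confidence intervals for most principal components can be shortened by a factor of order √(log p), and no more

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perry, Panigrahi, Bien and Witten define the proportion of variance explained (PVE) by a sample principal component through the signal that lies along its singular vectors. Their inference is valid conditional on those vectors and on the selection of the component. We determine how far their interval for this signal can be shortened under the same guarantee, for an $n\times p$ Gaussian matrix with known, unit noise variance.

Suppose that $n$ is comparable to $p$, and that all but $p/\log p$ singular values of the mean are $O(\sqrt p)$. For all but an arbitrarily small fixed fraction of the components, their interval has length of order $\sqrt p$. For the same components, we construct an interval of length $O(\sqrt{p/\log p})$ and prove that no valid interval has smaller order. The lower bound holds at each such mean individually. The new interval is valid in finite samples for every mean and every selection rule based on the singular values. The corresponding test lowers the smallest detectable PVE by a factor of order $\log p$. The rates do not cover the first few components.

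*Keywords:* Selective Inference, Principal Component Analysis, Lower Bounds, Majorization

## 1 Introduction

Principal component analysis (PCA) summarizes an $n\times p$ matrix through its singular value decomposition $X=\sum_j s_ju_jv_j^\top$. When $X$ is a noisy observation of a mean matrix $\Theta$, we would like to know how much of $\Theta$ each computed component captures. Perry et al. (2024) measure this by

$$\mathrm{PVE}_k=\frac{\delta_k^2}{\|\Theta\|_F^2},\qquad \delta_k=u_k^\top\Theta v_k.$$

Their tests and intervals are built from inference on $\delta_k$, for which they condition on three things:

1. The vectors $u_k$ and $v_k$, so that the target is fixed.
2. The event that the $k$th component was selected, for instance by an elbow rule.
3. All other singular values and vectors, to remove nuisance parameters.

Only the first two appear in their guarantee. In this paper, we determine the cost of the third.

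Given $u_k$ and $v_k$, adding $d$ to $\delta_k$ reweights the distribution of the data by $e^{ds_k}$. The attainable precision is therefore about the reciprocal of the spread of $s_k$. When its neighbors are held fixed, a typical singular value is confined to an interval of length about $p^{-1/2}$. When they are free, they move together, and the spread grows to $\sqrt{(\log p)/p}$. The difficulty is that the neighbors carry unknown parameters of their own. We find directions of joint movement along which the effect of these parameters has a known sign.

The interval that we improve is due to Taylor et al. (2016) for $k=1$ and to Choi et al. (2017) for general $k$. Perry et al. (2024) extended it to account for selection. Choi et al. also gain power by integrating out the trailing singular values, but that test concerns the stronger hypothesis that no signal remains in the entire residual space. In other problems, Liu et al. (2018) and Jewell et al. (2022) improve exact selective inference by conditioning on less. Here, the completeness argument behind the optimality theory of Fithian et al. (2014) prevents any exact interval from improving the rate, so an improvement must be conservative at some means.

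The factor $\sqrt{\log p}$ is familiar from the eigenvalue fluctuations of mean-zero matrices (Gustavsson, 2005; O'Rourke, 2010). For symmetric matrices with a general bounded mean and small noise, Huang and Landon (2019) bound these fluctuations up to a larger power of the logarithm. We need the exact power, for rectangular matrices with a general mean, and we prove it directly.

Our contributions are as follows. The last three hold under the two conditions in the abstract (Assumption 5.1), for all but a small fraction of the indices $k$.

1. We construct an interval and a test with the finite-sample guarantee of Perry et al. Like theirs, they require only one-dimensional integrals.
2. We show that the length of the interval falls from order $\sqrt p$ to order $\sqrt{p/\log p}$.
3. We prove a matching lower bound for every valid procedure.
4. We show that the gain disappears if coverage must be exact, or must also hold conditional on the next pair of singular vectors.

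Section 2 gives the model and the guarantee. Section 3 constructs the procedure, and Section 4 develops the lower bounds. Section 5 contains the main theorem and an example, and Section 6 is a discussion. Proofs are in the Appendix.

## 2 Preliminaries for conditional inference

### 2.1 The model

Let $X=\Theta+G$, where $n\ge p$, the matrix $\Theta$ is fixed, and $G$ has independent $N(0,1)$ entries. Any known noise variance reduces to this case by scaling. Write

$$s=(s_1,\dots,s_p),\qquad Z_j=u_jv_j^\top,\qquad Z=(Z_1,\dots,Z_p),\qquad \delta_j=\langle\Theta,Z_j\rangle.$$

When $\Theta=0$, the singular vectors are uniformly distributed, and $Z$ is exchangeable and independent of $s$. The density of $s$ is then proportional to

$$f(s)=e^{-\|s\|^2/2}\prod_j s_j^{n-p}\prod_{i<j}(s_i^2-s_j^2)\;\mathbb I\{s_1>\dots>s_p>0\}.$$

Let $\mu$ be the law of $Z$ when $\Theta=0$. For general $\Theta$, the joint law of $(s,Z)$ is proportional to

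$$\exp\Big(\sum_j s_j\delta_j\Big)f(s)\,ds\,d\mu(Z);\tag{2.1}$$

see Choi et al. (2017, Lemma 1).

### 2.2 The conditional guarantee

Let $\Pr_{\Theta,z}$ denote the law of $X$ given $Z_k=z$. Under $\Pr_{0,z}$, the remaining singular vectors are uniform in the orthogonal complements and independent of $s$. The law $\Pr_{\Theta,z}$ has density proportional to $e^{\langle\Theta,X\rangle}$ with respect to $\Pr_{0,z}$. Probabilities without subscripts are unconditional, at the true mean.

A selection rule is a measurable function $r(s)$. Let $S=\{s:k\le r(s)\}$ be the selection event, assumed to have positive probability. The choice $r\equiv p$ corresponds to no selection.

**Definition 2.1 (Validity).** A confidence set $\mathcal C(X)$ is *valid* if

$$\Pr\nolimits_{\Theta,z}(\delta_k\in\mathcal C\mid S)\ge1-\alpha\quad\text{for all }\Theta\text{ and }z.$$

It is *exact* if equality always holds. A test of $H_{0,k}:\mathrm{PVE}_k=0$ is valid if $\Pr_{\Theta,z}(\text{reject}\mid S)\le\alpha$ whenever $\langle\Theta,z\rangle=0$. Procedures may be randomized.

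This is the guarantee that Perry et al. prove for their test and for their interval for $\delta_k$.

### 2.3 Conditioning on a line

Fix $\psi\in\mathbb R^p$ with $\psi_k=1$, and write $s=y+s_k\psi$. By (2.1), the density of $s_k$ given $(y,Z)$ is

$$q(t)\propto e^{\delta_\psi t}f(y+t\psi),\qquad \delta_\psi:=\sum_j\psi_j\delta_j.\tag{2.2}$$

Define

$$\mathbb P^\psi_\delta(s):=\frac{\int_0^\infty e^{\delta t}f(s+t\psi)\,\mathbb I_S(s+t\psi)\,dt}{\int_{-\infty}^\infty e^{\delta t}f(s+t\psi)\,\mathbb I_S(s+t\psi)\,dt}.\tag{2.3}$$

At $\delta=\delta_\psi$, this quantity is uniform given $(y,Z)$ and $S$. Hence, almost surely on $S$, both half-lines carry mass, and $\mathbb P_\delta^\psi$ increases continuously and strictly from $0$ to $1$ in $\delta$.

Perry et al. use the coordinate direction $\psi=e_k$. Their p-value is $\mathbb P_0^{e_k}$, and their interval is

$$\mathcal C_k^{0}:=\{\delta:\alpha/2\le\mathbb P_\delta^{e_k}\le1-\alpha/2\}.$$

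## 3 Conducting inference along a logarithmic profile

### 3.1 Hypothesis tests and confidence intervals

Let $w=\lfloor\sqrt p\rfloor$. For integers $l$, define

$$\phi(l):=\Big(1-\frac{\log(1+|l|)}{\log(1+w)}\Big)_+,\qquad \beta:=1-\frac1{\sum_l\phi(l)}.$$

For $3w\le k\le p-3w$, set

$$\psi_j^{+}:=\phi(j-k)-\beta\phi(j-k-2w),\qquad \psi_j^{-}:=\phi(j-k)-\beta\phi(j-k+2w).$$

For other $k$, set $\psi^\pm=e_k$. Each direction moves $s_k$ together with its neighbors. It also moves an adjacent group the opposite way, so that $\sum_{j\ne k}\psi_j^\pm=0$. The logarithmic shape is borrowed from spin-wave arguments such as that of McBryan and Spencer (1977).

Our interval is $\mathcal C_k^*:=[\hat\delta^-,\hat\delta^+]$, where

$$\mathbb P^{\psi^-}_{\hat\delta^-}=\alpha/2,\qquad \mathbb P^{\psi^+}_{\hat\delta^+}=1-\alpha/2.$$

It is empty if the endpoints cross. Our test rejects $H_{0,k}$ when $\mathbb P_0^{\psi^-}\le\alpha$.

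**Theorem 3.1 (Finite-sample validity).** *For every $n\ge p$, every $k$, every $\alpha\in(0,1)$ and every selection rule, this interval and this test are valid.*

The proof averages over the other singular vectors. The nuisance parameters then enter through a symmetric convex function of the other singular values, and any such function is monotone along $\psi^\pm$.

### 3.2 The accuracy of the endpoints

The curvature of $-\log f$ along $\psi$ is

$$H_\psi(s):=\|\psi\|^2+(n-p)\sum_j\frac{\psi_j^2}{s_j^2}+\sum_{i<j}\Big(\frac{\psi_i+\psi_j}{s_i+s_j}\Big)^2+\sum_{i<j}\Big(\frac{\psi_i-\psi_j}{s_i-s_j}\Big)^2.\tag{3.1}$$

It controls the endpoints, whatever the selection rule.

**Proposition 3.2 (Curvature bound).** *Let $\psi_k=1$ and $\psi_p=0$. Suppose that $\Pr(H_\psi>h^2)\le\eta^2$ for some $h>0$ and $\eta\in(0,1)$. If $\mathbb P^\psi_{\hat\delta}\in\{\alpha/2,1-\alpha/2\}$, then*

$$\Pr\Big(S,\ |\hat\delta-\delta_\psi|>\frac{2h}\eta\log\frac2{\alpha\eta}\Big)\le7\eta.$$

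## 4 Limits on every valid procedure

For $h>0$, define

$$\omega_k(h):=\inf_{\gamma\in\mathbb R}\mathbb E e^{h|s_k-\gamma|}-1.$$

**Proposition 4.1 (Concentration limits inference).** *Fix any $\Theta$, $k$ and selection rule.*

*(a) Every valid set satisfies, for $|d|\le h$,*

$$\Pr(S,\ \delta_k+d\in\mathcal C)\ge(1-\alpha)\Pr(S)-\omega_k(h).$$

*(b) Every valid test satisfies*

$$\Pr(S,\ |\delta_k|\le h,\ \text{reject})\le\alpha\Pr(S,\ |\delta_k|\le h)+\omega_k(h).$$

*(c) Let $k<p$. Suppose that $\mathcal C$ is exact, or that it is valid conditional on both $Z_k$ and $Z_{k+1}$. Then, for $d\le0$,*

$$\Pr(S,\ \delta_k+d\in\mathcal C)\ge(1-\alpha)\Pr(S)-|d|\,\mathbb E(s_k-s_{k+1}).$$

To bound $\omega_k$, we use the counting function $N(x):=\#\{j:s_j>x\}$.

**Proposition 4.2 (Concentration of the counting function).** *For every $n\ge p$, every $\Theta$, and all $x,t>0$,*

$$\Pr\big(|N(x)-\mathbb EN(x)|\ge t+4\big)\le5\exp\Big(-\frac{t^2}{96(t+2\log p)}\Big).$$

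## 5 The optimal length

### 5.1 Confidence intervals

**Assumption 5.1.** For a constant $M\ge1$, we have $p\le n\le Mp$, and at most $p/\log p$ singular values of $\Theta$ exceed $M\sqrt p$.

This allows any mean of rank at most $p/\log p$, plus any full-rank mean whose operator norm is at most $M\sqrt p$. Write

$$\ell_p:=\sqrt{p/\log p}.$$

**Theorem 5.2 (The optimal length).** *Fix $\alpha,\epsilon\in(0,1)$ and $M\ge1$. There are positive constants $c,C,p_0$, depending only on these, with the following property. If $p\ge p_0$ and Assumption 5.1 holds, then there is a set $\mathcal K(\Theta)$ of at least $(1-\epsilon)p$ indices such that, for every $k\in\mathcal K(\Theta)$ and every selection rule:*

*(a) The interval of Perry et al. satisfies*

$$\Pr\big(S,\ \mathrm{length}(\mathcal C_k^0)\notin[c\sqrt p,\,C\sqrt p]\big)\le\epsilon.$$

*(b) The endpoints of $\mathcal C_k^*$ satisfy*

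$$\Pr\big(S,\ \max_\pm|\hat\delta^\pm-\delta_k|>C\ell_p\big)\le\epsilon.$$

*(c) Every valid set satisfies, for all $|d|\le c\ell_p$,*

$$\Pr(S,\ \delta_k+d\in\mathcal C)\ge(1-\alpha)\Pr(S)-\epsilon.$$

*(d) If $\mathcal C$ is exact, or is valid conditional on both $Z_k$ and $Z_{k+1}$, then the inequality in (c) holds for all $-c\sqrt p\le d\le0$.*

These statements are informative when $\Pr(S)$ is large compared with $\epsilon$. Without selection, integrating (c) over $d$ shows that every valid set has expected Lebesgue measure at least $2c(1-\alpha-\epsilon)\ell_p$. Every valid interval also has length at least $c\ell_p$ with probability at least $1-2\alpha-\epsilon$.

**Remark 5.3 (Strength of the lower bound).** Part (c) applies even to a procedure tuned to the true $\Theta$. Its proof uses validity only at rank-one perturbations of $\Theta$.

### 5.2 Hypothesis tests

**Corollary 5.4 (Detection thresholds).** *The constants in Theorem 5.2 can be chosen so that, under the same conditions:*

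*(a) The test of Perry et al. satisfies, with $h=c\sqrt p$,*

$$\Pr(S,\ |\delta_k|\le h,\ \text{reject})\le\alpha\Pr(S,\ |\delta_k|\le h)+\epsilon.$$

*(b) Every valid test satisfies the same inequality with $h=c\ell_p$.*

*(c) The test of Section 3.1 satisfies $\Pr(S,\ \delta_k>C\ell_p,\ \text{do not reject})\le\epsilon$.*

Both tests are one-sided. For positive $\delta_k$, the existing test needs $\mathrm{PVE}_k$ of order at least $p/\|\Theta\|_F^2$. The new test needs order $p/(\|\Theta\|_F^2\log p)$, which is optimal.

### 5.3 An example

Let $n=p$, with no selection. Draw $\Theta$ with independent $N(0,\nu)$ entries, where $\nu=(\log p)^{-1/4}$. Assumption 5.1 holds with $M=1$ with probability tending to one, and every $H_{0,k}$ is false almost surely. Given $X$,

$$\delta_k\sim N\Big(\frac{\nu s_k}{1+\nu},\ \frac\nu{1+\nu}\Big).$$

By Lemma A.2(a) and the bound on $\|G\|_{\rm op}$ recalled in the Appendix, $s_k$ is of order $\sqrt p$ in probability, uniformly over $k\le(1-\epsilon)p$. Thus $\delta_k$ is of order $\sqrt p\,(\log p)^{-1/4}$, which lies between the two thresholds.

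Now apply Corollary 5.4 given $\Theta$, and average over $k$ and $\Theta$. The expected fraction of hypotheses rejected is at most $\alpha+o(1)$ for the existing test, and $1-o(1)$ for the new one.

## 6 Discussion

Under Assumption 5.1, and for most components, conditioning on the other singular values and vectors lengthens the interval by a factor of order $\sqrt{\log p}$. This loss can be recovered without weakening the guarantee. The remaining length $\ell_p$ is forced by the guarantee itself.

The results have three limitations:

1. They concern all but a small fraction of the components. They give no rate for a specified leading component, such as $k=1$.
2. They concern the components of $X$ itself. For their interval on the ratio $\mathrm{PVE}_k$, Perry et al. pass to the components of a thinned copy of $X$. The other copy then carries independent information about the new target, and our lower bound does not apply to procedures that use it.
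3. The constants are not optimized, and we have run no simulations. We make no claim about the gain at a particular finite $p$.

The sharp constant, and the size of the possible gain when $k=o(p)$, are left for future work.

## A Theory and proofs

We use the following standard facts: Weyl's inequality, interlacing, the Gaussian Poincaré and concentration inequalities, and the bounds $\mathbb E\|G\|_{\rm op}\le2\sqrt n$ and $\Pr(\|G\|_{\rm op}>3\sqrt n)\le e^{-n/2}$. The constants $c,C$ may change from line to line. They are absolute until Section A.4, where they may depend on $\alpha,\epsilon,M$.

### A.1 Auxiliary lemmas

These lemmas hold for every $\Theta$. The first adapts the minor arguments of Erdős et al. (2009) and Nguyen et al. (2017). Aizenman et al. (2017) prove related spacing bounds, uniform in the mean, for symmetric matrices, and we borrow their averaging over a random direction.

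Fix a unit vector $a\in\mathbb R^p$. Let $(\tilde s_l,\tilde u_l,\tilde v_l)_{l\le p-1}$ be the nonzero singular triples of $\tilde X=X(I-aa^\top)$. For $i<j$, let $\Pi_{ij}$ be the projection onto the span of $v_i,\dots,v_j$, and put

$$\xi_l=\tilde u_l^\top Xa,\qquad \chi_{ij}=\sum_{l=i}^{j-1}\xi_l^2.$$

**Lemma A.1 (Deleting a direction).** *Given $\tilde X$, the variable $\chi_{ij}$ is stochastically at least $\chi^2_{j-i}$. Moreover,*

$$\frac{\|\Pi_{ij}a\|^2}{(s_i-s_j)^2}\le\frac4{\chi_{ij}}.\tag{A.1}$$

*Proof.* The vector $Xa$ is independent of $\tilde X$. Given $\tilde X$, the $\xi_l$ are therefore independent normal variables with unit variance, which proves the first claim.

Evaluating $\tilde u_l^\top Xv_b$ and $u_b^\top X\tilde v_l$ in two ways gives

$$s_b\tilde u_l^\top u_b=\tilde s_l\tilde v_l^\top v_b+\xi_l\,a^\top v_b,\qquad s_b\tilde v_l^\top v_b=\tilde s_l\tilde u_l^\top u_b.$$

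Put $A_{lb}=\tilde u_l^\top u_b+\tilde v_l^\top v_b$, so that $\|A\|_{\rm op}\le2$. Adding the two equations yields

$$(s_b-\tilde s_l)A_{lb}=\xi_l\,a^\top v_b.$$

Regard this as a matrix identity over $i\le l<j$ and $i\le b\le j$. By interlacing, all these $s_b$ and $\tilde s_l$ lie in $[s_j,s_i]$. Subtracting the midpoint of that interval from each shows that the left side has operator norm at most $2(s_i-s_j)$. The right side has norm $\chi_{ij}^{1/2}\|\Pi_{ij}a\|$. ∎

**Lemma A.2 (Spacings).**

*(a) If $j-i\ge3$, then $\mathbb E(s_i-s_j)^{-2}\le9p/(j-i)^2$. In particular, $\mathbb Es_i^{-2}\le9p/(p-i)^2$ for $i\le p-3$.*

*(b) For $j\le p-2$, we have $\mathbb E(s_j-s_{j+2})^{-3/2}\le Cp^{3/4}$.*

*(c) For $j\le p-\sqrt p-3$, we have $\mathbb E(s_j-s_{j+1})^{-3/2}\le Cn^{3/4}$.*

*Proof.* (a) Let $l=j-i$. Sum (A.1) over an orthonormal basis of vectors $a$, and use $\mathbb E(1/\chi_l^2)=1/(l-2)$. This gives

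$$(l+1)\,\mathbb E(s_i-s_j)^{-2}\le\frac{4p}{l-2}.$$

Finally, $(l+1)(l-2)\ge4l^2/9$ for $l\ge3$.

(b) Raise (A.1) to the power $3/4$, take expectations, and average over $a$ uniform on the sphere. For each $X$, the average of $\|\Pi_{j,j+2}a\|^{3/2}$ is at least $cp^{-3/4}$. Also, $\mathbb E(\chi_2^2)^{-3/4}$ is finite.

(c) By (2.1), the density of $s$ is proportional to $f(s)\Psi(s)$, where $\Psi(s)=\int\exp(\sum_l s_l\delta_l)\,d\mu$ is symmetric and convex. Write $s_j=m+x$ and $s_{j+1}=m-x$, and condition on $m$ and the other singular values. The density of $x$ is proportional to $x\,b(x)g(x)$ on $0<x<\min_{i\ne j,j+1}|m-s_i|$, where

$$g(x)=e^{-x^2}\Big(1-\frac{x^2}{m^2}\Big)^{n-p}\prod_{i\ne j,j+1}\Big(1-\frac{x^2}{(m-s_i)^2}\Big)\Big(1-\frac{x^2}{(m+s_i)^2}\Big).$$

The factor $b$ comes from $\Psi$. It is even and convex, and hence nondecreasing for $x>0$. We have $1-Rx^2\le g(x)\le1$, with

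$$R=1+\frac{n-p}{m^2}+2\sum_{i\ne j,j+1}(m-s_i)^{-2}.$$

Let $x_0=(2R)^{-1/2}$, which lies in the support. For $t\le x_0$, the monotonicity of $b$ gives

$$\Pr(x\le t\mid\cdot)\le\frac{\int_0^txb(x)\,dx}{\frac12\int_0^{x_0}xb(x)\,dx}\le\frac{2t^2}{x_0^2}=4Rt^2.$$

The final bound is trivial for $t>x_0$. Integrating this tail yields $\mathbb E[(2x)^{-3/2}\mid\cdot]\le4R^{3/4}$.

It remains to bound $R$. We have $s_i-m\ge(s_i-s_{j+1})/2$ for $i<j$, and $m-s_i\ge(s_j-s_i)/2$ for $i>j+1$. Part (b) therefore bounds the $3/4$ moments of the terms $i=j-1$ and $i=j+2$. By (a), the other terms of the sum have total mean at most $Cp$, and $\mathbb Em^{-2}\le\mathbb Es_{j+1}^{-2}\le9$. Subadditivity and concavity of $t^{3/4}$ give $\mathbb ER^{3/4}\le Cn^{3/4}$. ∎

The next lemma exchanges two pairs of singular vectors. Li et al. (2026) use such an exchange to order expected eigenvector overlaps.

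**Lemma A.3 (Ordering of the signals).** *For $i<j$, we have $\mathbb E\delta_j\le\mathbb E\delta_i$ and $\mathbb E(\delta_j-\delta_i)_+\le\mathbb E(s_i-s_j)^{-1}$.*

*Proof.* Exchanging $Z_i$ and $Z_j$ preserves $\mu$. Hence (2.1) gives

$$\mathbb E\big[e^{(s_i-s_j)(\delta_j-\delta_i)}\mid s\big]=1.$$

Now apply $1+x\le e^x$ and $x_+\le e^x$. ∎

**Lemma A.4 (The profile).** *With $\lambda=\log(1+w)$ and sums over the integers,*

$$\sum_l\phi(l)\le\frac{Cw}\lambda,\qquad \sum_l|\phi(l+1)-\phi(l)|^{3/2}\le\frac C{\lambda^{3/2}},\qquad \sum_{i<j}\frac{(\phi(i)-\phi(j))^2}{(i-j)^2}\le\frac C\lambda.$$

*Proof.* The first bound follows from $\sum_{a=1}^w\log\{(1+w)/a\}\le1+w$. The second follows from $|\phi(l+1)-\phi(l)|\le1/\{\lambda(l+1)\}$ for $l\ge0$, and symmetry.

For the third, a nonzero term has $\{1+|i|,1+|j|\}=\{a,b\}$ with $a<b$ and $a\le w$. Each such pair arises at most four times, and $|i-j|\ge b-a$. Since $\log(1+x)/x$ is decreasing, the sum is at most

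$$\frac4{\lambda^2}\sum_{a\le w}\sum_{b>a}\frac{\log^2(b/a)}{(b-a)^2}\le\frac4{\lambda^2}\sum_{a\le w}\frac1a\int_0^\infty\frac{\log^2(1+x)}{x^2}\,dx\le\frac C\lambda.\qquad∎$$

### A.2 Proofs of Section 3 results

*Proof of Theorem 3.1.* Under $\Pr_{\Theta,z}$, the density of $s$ is proportional to $e^{\delta_ks_k}f(s)\Phi(s_{-k})$, where $s_{-k}$ omits the $k$th entry and

$$\Phi(x)=\mathbb E_{0,z}\exp\Big(\sum_{j\ne k}x_j\langle\Theta,Z_j\rangle\Big).$$

The function $\Phi$ is convex. It is symmetric because the $Z_j$ with $j\ne k$ are exchangeable under $\Pr_{0,z}$. It is therefore Schur-convex (Marshall et al., 2011, Chapter 3). That is, $\Phi(x')\ge\Phi(x)$ whenever $x$ and $x'$ are decreasing vectors with the same total, and every initial partial sum of $x'-x$ is nonnegative.

The entries of $\psi^+_{-k}$ sum to zero, and its positive entries precede its negative entries. Thus $\Phi((y+t\psi^+)_{-k})$ is nondecreasing in $t$ on the interval where $f(y+t\psi^+)>0$.

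Condition further on $y=s-s_k\psi^+$ and on $S$. Let $F_1$ be the resulting distribution function of $s_k$, and let $F_0$ be the one obtained by omitting the factor $\Phi$. Their likelihood ratio is nondecreasing, so $F_1\le F_0$. Since $F_0(s_k)=1-\mathbb P^{\psi^+}_{\delta_k}$ and $F_1(s_k)$ is uniform,

$$\Pr\nolimits_{\Theta,z}\big(1-\mathbb P^{\psi^+}_{\delta_k}\le a\mid S\big)\le a\qquad\text{for }a\in(0,1).$$

Along $\psi^-$ the factor $\Phi$ is nonincreasing, and the same argument gives

$$\Pr\nolimits_{\Theta,z}\big(\mathbb P^{\psi^-}_{\delta_k}\le a\mid S\big)\le a.$$

Taking $a=\alpha/2$ in both bounds proves coverage. Taking $a=\alpha$ in the second proves that the test is valid. ∎

*Proof of Proposition 3.2.* We first show that the density (2.2) satisfies, on its support,

$$q(t)\le2\sqrt{H_\psi(y+t\psi)}.\tag{A.2}$$

Put $H=H_\psi(y+t\psi)$, and let $|x|\le x_0=1/(2\sqrt H)$. By (3.1), moving from $t$ to $t+x$ changes each linear factor of $f$ by at most half its value. The last coordinate does not move. The point therefore stays in the support, and its curvature is at most $4H$. It follows that

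$$q(t+x)q(t-x)\ge q(t)^2e^{-4Hx^2}\ge q(t)^2/e.$$

Hence $1\ge\int_0^{x_0}\{q(t+x)+q(t-x)\}\,dx\ge2x_0e^{-1/2}q(t)$, which proves (A.2).

Let $Q$ be the law with density $q$, and identify $S$ with $\{t:y+t\psi\in S\}$. By Markov's inequality, $Q(H_\psi>h^2)\le\eta$ except with probability $\eta$. In that case, (A.2) shows that every interval of length $b=\eta/(2h)$ has $Q$-mass at most $2\eta$.

The event that $s_k\in S$ and $Q(S\cap(s_k,\infty))<3\eta$ has probability at most $3\eta$. So does its left-hand counterpart. Thus, on $S$ and outside an event of probability $7\eta$,

$$Q(S\cap(s_k+b,\infty))\ge\eta,\qquad Q(S\cap(-\infty,s_k-b))\ge\eta.$$

For $d\ge0$, the odds $\mathbb P_\delta^\psi/(1-\mathbb P_\delta^\psi)$ are then at least $\eta e^{db}$ at $\delta=\delta_\psi+d$. They are at most $\eta^{-1}e^{-db}$ at $\delta=\delta_\psi-d$. At $\hat\delta$ the odds lie in $[\alpha/2,2/\alpha]$, so $|\hat\delta-\delta_\psi|\le b^{-1}\log\{2/(\alpha\eta)\}$. ∎

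### A.3 Proofs of Section 4 results

*Proof of Proposition 4.1.* Put

$$D=\mathbb I_S\,\big(\mathbb I\{\delta_k+d\in\mathcal C\}-(1-\alpha)\big).$$

Since $|D|\le1$, any $\Lambda$ with $\mathbb E\Lambda D\ge0$ gives $\mathbb ED\ge-\mathbb E|\Lambda-1|$.

(a) Fix $z$ and $\gamma$. At the mean $\Theta+dz$, the target equals $\delta_k+d$. The law $\Pr_{\Theta+dz,z}$ has density proportional to $\Lambda=e^{d(s_k-\gamma)}$ with respect to $\Pr_{\Theta,z}$. Validity therefore gives $\mathbb E_{\Theta,z}\Lambda D\ge0$. Average over $z$, and use $|\Lambda-1|\le e^{h|s_k-\gamma|}-1$.

(b) Repeat this argument with $d=-\langle\Theta,z\rangle$ and

$$D=\mathbb I_S\,\mathbb I\{|\delta_k|\le h\}\,(\alpha-\mathbb I\{\text{reject}\}).$$

(c) Take $\Lambda=e^{d(s_k-s_{k+1})}$. For $d\le0$ we have $|\Lambda-1|\le|d|(s_k-s_{k+1})$, so it suffices to show that $\mathbb E\Lambda D\ge0$.

If $\mathcal C$ is valid given $(Z_k,Z_{k+1})=(z,z')$, this follows from validity at the mean $\Theta+dz-dz'$.

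If $\mathcal C$ is exact, fix $z=uv^\top$. The matrix $X_\perp=X-s_kz$ lies in the linear space $\{B:u^\top B=0,\ Bv=0\}$. For every $B$ in this space, exactness at $\Theta+dz+B$ gives

$$\mathbb E_{\Theta,z}\big[e^{ds_k}D\,e^{\langle B,X_\perp\rangle}\big]=0.$$

By uniqueness of Laplace transforms, $\mathbb E_{\Theta,z}[e^{ds_k}D\mid X_\perp]=0$. Since $s_{k+1}$ is a function of $X_\perp$, we obtain $\mathbb E\Lambda D=0$. ∎

*Proof of Proposition 4.2.* The claim is trivial for $p\le3$. Otherwise, we smooth the count at the scale of the local spacing. Put $\rho_j=s_j-s_{j+3}$ and

$$F_j=\min\{1,(s_j-x)_+/\rho_j\},\qquad F(X)=\sum_{j=1}^{p-3}F_j.$$

Then $N(x)-3\le F\le N(x)$. With $A_j=\{s_{j+3}<x<s_j\}$, we have, almost everywhere,

$$\nabla F_j=\mathbb I_{A_j}\frac{(1-F_j)Z_j+F_jZ_{j+3}}{\rho_j}.$$

At most three of the events $A_j$ occur at once. Lemma A.2(a) therefore gives

$$\mathbb E\|\nabla F\|_F^2\le3p^2.\tag{A.3}$$

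To justify differentiation under expectations, replace $\rho_j$ by $\max(\rho_j,\varepsilon)$. The resulting functions are Lipschitz, with gradients dominated by the square-integrable variables $3/\rho_j$. Letting $\varepsilon\to0$ shows that $F$ lies in the Gaussian Sobolev space, with the stated gradient.

Next we bound the mean gradient. For a fixed matrix $B$ with rows $b_i^\top$, the inequality $|\langle B,Z_l\rangle|\le\|Bv_l\|$ gives

$$\langle B,\nabla F\rangle^2\le3\sum_i\sum_j\mathbb I_{A_j}\frac{\|\Pi_{j,j+3}b_i\|^2}{\rho_j^2}.$$

For each nonzero row, apply Lemma A.1 with $a=b_i/\|b_i\|$. On $A_j$, interlacing shows that the number of $\tilde s_l$ above $x$ lies between $j-1$ and $j+2$. So $\tilde X$ determines a set of at most four indices $j$ that can contribute. Given $\tilde X$, each contributes at most $4\|b_i\|^2\,\mathbb E(1/\chi_3^2)=4\|b_i\|^2$ in mean.

Consequently $\mathbb E\langle B,\nabla F\rangle^2\le48\|B\|_F^2$, and hence $\|\mathbb E\nabla F\|_F^2\le48$. This holds for every mean and every $x$. By rescaling, the function $g_\tau(A):=\mathbb EF(A+\sqrt\tau G)$ satisfies

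$$\|\nabla g_\tau(A)\|_F^2\le48/\tau\qquad\text{for all }A\text{ and }\tau>0.\tag{A.4}$$

We now follow the Brownian proof of Gaussian concentration. Write $X=\Theta+W_1$ for a standard matrix Brownian motion $W$. The martingale $Y_u=g_{1-u}(\Theta+W_u)$ starts at $\mathbb EF$. By (A.4), its quadratic variation up to time $1-\tau$ is at most $48\log(1/\tau)$. Thus

$$\Pr(|Y_{1-\tau}-\mathbb EF|\ge t)\le2\exp\Big(-\frac{t^2}{96\log(1/\tau)}\Big).$$

The Poincaré inequality, applied given $W_{1-\tau}$, and (A.3) give

$$\Pr(|F-Y_{1-\tau}|\ge1)\le\tau\,\mathbb E\|\nabla F\|_F^2\le3\tau p^2.$$

Take $\tau=p^{-2}e^{-t}$, so that the last bound equals $3e^{-t}$. The result follows because $N(x)-\mathbb EN(x)$ and $F-\mathbb EF$ differ by at most $3$. ∎

### A.4 Proofs of Section 5 results

*Proof of Theorem 5.2.* Let $\kappa=\epsilon/6$ and $\mathcal B=\{k:\kappa p\le k\le(1-\kappa)p\}$. Throughout, $p$ is sufficiently large.

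**The set of indices.** For $j\ge\kappa p/2$, Assumption 5.1 and Weyl's inequality give $s_j\le M\sqrt p+\|G\|_{\rm op}$. Also, $|\delta_j|\le s_j+\|G\|_{\rm op}$. So $\mathbb Es_j$ and $\mathbb E|\delta_j|$ are at most $C\sqrt p$.

Put $\Delta_k=\mathbb E\delta_{k-4w}-\mathbb E\delta_{k+4w}$, which is nonnegative by Lemma A.3. Telescoping gives

$$\sum_{k\in\mathcal B}\mathbb E(s_{k-1}-s_{k+1})\le C\sqrt p,\qquad \sum_{k\in\mathcal B}\Delta_k\le Cw\sqrt p\le Cp.$$

Hence all but $2\kappa p$ indices in $\mathcal B$ satisfy

$$\mathbb E(s_{k-1}-s_{k+1})\le C/\sqrt p,\qquad \Delta_k\le C.\tag{A.5}$$

The function $\mathbb EN(x)$ decreases continuously and strictly from $p$ to $0$. Define $\gamma_j$ by $\mathbb EN(\gamma_j)=j$ for $1\le j<p$. Since

$$\mathbb EN(M\sqrt p+3\sqrt n)\le p/\log p+pe^{-n/2},$$

we have $\gamma_j\le4M\sqrt p$ for $j\ge\kappa p/2$. Let $C_1=28M/\kappa$ and $l_0=\lfloor\kappa p/2\rfloor$. We claim that all but $\kappa p$ indices in $\mathcal B$ satisfy

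$$\gamma_{k-l}-\gamma_{k+l}\le C_1l/\sqrt p\qquad\text{for all }1\le l\le l_0.\tag{A.6}$$

Each index that fails is the center of an interval $[k-l,k+l]$ on which (A.6) fails. Choose disjoint such intervals greedily, longest first. Their threefold enlargements cover all failing indices, so there are at most $7\sum l$ failures, where the sum is over the chosen intervals. Disjointness gives $C_1\sum l/\sqrt p\le4M\sqrt p$, which proves the claim.

Let $\mathcal K(\Theta)$ consist of the indices in $\mathcal B$ that satisfy (A.5) and (A.6). It has at least $(1-\epsilon)p$ elements, and it does not depend on the selection rule. Fix $k\in\mathcal K(\Theta)$.

**Part (b).** Let $\psi=\psi^\pm$. Its support lies in $|j-k|<3w$, where Lemma A.2(a) gives $\mathbb Es_j^{-2}\le C/p$. We split (3.1) into three pieces.

1. The first three terms are at most $\|\psi\|^2+(n+p)\sum_j\psi_j^2/s_j^2$. This has mean at most $C\|\psi\|^2\le C\sqrt p$.
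2. In the last term, the pairs with $j-i\ge3$ have total mean at most $Cp/\log p$, by Lemmas A.2(a) and A.4.
3. The total over pairs with $j-i\le2$ has $3/4$ moment at most $Cp^{3/4}\sum_j|\psi_{j+1}-\psi_j|^{3/2}$, by subadditivity and Lemma A.2(b,c). By Lemma A.4, this is at most $Cp^{3/4}(\log p)^{-3/2}$.

Therefore $\mathbb EH_\psi^{3/4}\le C\ell_p^{3/2}$. By Markov's inequality, Proposition 3.2 applies with $\eta=\epsilon/28$ and $h=C\ell_p$. It gives

$$\Pr(S,\ |\hat\delta^\pm-\delta_\psi|>C\ell_p)\le\epsilon/4.$$

It remains to compare $\delta_\psi$ with $\delta_k$. Since $\sum_{j\ne k}\psi_j=0$,

$$\delta_\psi-\delta_k=\sum_{j\ne k}\psi_j(\delta_j-\delta_{k+4w}).$$

For $j$ in the support of $\psi$, Lemmas A.3 and A.2(a), together with (A.5), give

$$\mathbb E|\delta_j-\delta_{k+4w}|=\mathbb E(\delta_j-\delta_{k+4w})+2\,\mathbb E(\delta_{k+4w}-\delta_j)_+\le\Delta_k+\frac{6\sqrt p}w\le C.$$

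By Lemma A.4, $\mathbb E|\delta_\psi-\delta_k|\le C\|\psi\|_1\le C\sqrt p/\log p$. So $|\delta_\psi-\delta_k|\le\ell_p$ except with probability $\epsilon/4$. A union bound over the two endpoints proves (b).

**Part (a).** For $\psi=e_k$, we have $\delta_\psi=\delta_k$, and the same splitting gives $\mathbb EH_\psi^{3/4}\le Cp^{3/4}$. Proposition 3.2, applied to both endpoints, bounds the length by $C\sqrt p$ except with probability $\epsilon/2$.

For the lower bound, differentiate the log odds of $\mathbb P_\delta^{e_k}$ in $\delta$. The derivative is the difference between the means of $t$ over $t>0$ and over $t<0$, under the weight in (2.3). Hence

$$0\le\frac{\partial}{\partial\delta}\log\frac{\mathbb P_\delta^{e_k}}{1-\mathbb P_\delta^{e_k}}\le s_{k-1}-s_{k+1}.\tag{A.7}$$

The length is therefore at least $2\log\{(2-\alpha)/\alpha\}/(s_{k-1}-s_{k+1})$. By (A.5) and Markov's inequality, this is at least $c\sqrt p$ except with probability $\epsilon/2$.

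**Part (c).** Proposition 4.2 implies that, for all $l\ge0$,

$$\Pr(|N(x)-\mathbb EN(x)|\ge l)\le Ce^{-cl/\sqrt{\log p}}.$$

Let $1\le l\le l_0$. If $|s_k-\gamma_k|>C_1l/\sqrt p$, then (A.6) gives $s_k>\gamma_{k-l}$ or $s_k<\gamma_{k+l}$. In either case, one of $N(\gamma_{k-l})$ and $N(\gamma_{k+l})$ deviates from its mean by at least $l$. Consequently,

$$\Pr(|s_k-\gamma_k|>x)\le Ce^{-c\ell_px}\tag{A.8}$$

for $0\le x\le C_1l_0/\sqrt p$. In particular, the median of $s_k$ is within $1$ of $\gamma_k$.

Any larger $x$ is at least $c\sqrt p$. Since $s_k$ is a $1$-Lipschitz function of $G$, Gaussian concentration bounds the probability by $2e^{-(x-1)^2/2}\le2e^{-c\sqrt p\,x}$. So (A.8) holds for all $x\ge0$.

Integrating (A.8) gives $\omega_k(a\ell_p)\le Ca/(c-a)$ for $0<a<c$. For a small enough constant $a$, therefore,

$$\omega_k(a\ell_p)\le\epsilon.\tag{A.9}$$

Proposition 4.1(a) now proves (c).

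**Part (d).** Combine Proposition 4.1(c) with the first bound in (A.5). ∎

*Proof of Corollary 5.4.* By (A.7),

$$|\mathbb P_0^{e_k}-\mathbb P_{\delta_k}^{e_k}|\le|\delta_k|(s_{k-1}-s_{k+1}).$$

If $c$ is small, (A.5) shows that $c\sqrt p\,(s_{k-1}-s_{k+1})\le\epsilon/2$ except with probability $\epsilon/2$. Outside this exception, rejection with $|\delta_k|\le c\sqrt p$ requires $\mathbb P_{\delta_k}^{e_k}\le\alpha+\epsilon/2$. Since $\mathbb P_{\delta_k}^{e_k}$ is uniform given $Z_k$ and $S$, this proves (a).

Part (b) follows from Proposition 4.1(b) and (A.9).

For (c), Theorem 5.2(b) shows that, on $S$ and outside an event of probability $\epsilon$, the inequality $\delta_k>C\ell_p$ implies $\hat\delta^->0$. Then $\mathbb P_0^{\psi^-}<\alpha/2$, so the test rejects. ∎
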